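# Maximal tolerances in repeated multiobjective linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hladík gave easily computable additive and multiplicative tolerances for the objective coefficients at an efficient vertex of a multiobjective linear program. They are not maximal, and we ask for which problem they are. Suppose that the decision is taken in $N$ periods, every coefficient is perturbed separately in each period, and the $s$ objectives are totalled. We show that Hladík's tolerances are maximal once $N\ge s$, and that this threshold is sharp. We also estimate their worst-case loss for fewer periods. With one period it is unbounded. For additive tolerance and fixed $N\ge2$, it is a factor asymptotic to $\sqrt{\pi s/(2(N-1))}$. For multiplicative tolerance, the factor has order $s$ when $N=2$, and order $\sqrt{s/N}$, up to logarithmic factors, when $3\le N\le s$. The bounds do not depend on the numbers of variables and constraints.

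**Keywords:** *Multiobjective linear programming, efficient point, tolerance analysis, replication, plank problem.*

## 1 Introduction

A tolerance tells the decision maker how inaccurate the data may be before a chosen solution has to be reconsidered. For multiobjective linear programs, Hladík [7] obtained a tolerance for all objective coefficients at once, by looking for one weight vector that works for every perturbation. Individual tolerances for the coefficients were studied in [8]. Hladík and Sitarz [9] computed the supremal tolerance by an exponential method and proved the problem NP-hard.

The number computed in [7] has thus been regarded as a convenient lower bound. We show that it is the exact tolerance of a *repeated* decision, and we determine how quickly repetition makes it accurate. We know of no earlier result of this kind for tolerances. There are two analogies in other fields. Replication shrinks the core of an economy to the allocations supported by a price vector [6]. In robust control, a tractable sufficient condition for stability becomes necessary when the perturbations may vary in time [11].

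Consider the program $\max_{x\in\mathcal M}Cx$, where $\mathcal M=\{x\in\mathbb R^n:Ax\le b\}$ has more than one point, $C\in\mathbb R^{s\times n}$ and $s\ge2$. Let $x^*$ be a vertex that is *efficient*, that is, no $x\in\mathcal M$ has $Cx\ge Cx^*$ and $Cx\ne Cx^*$. As in [7], put
$$\mathcal O_{\delta,G}(C)=\{\hat C:|\hat C-C|<\delta|G|\}.$$
Throughout, $G$ has no zero entries, since otherwise this set is empty. The tolerance is *additive* if $G$ consists of ones and *multiplicative* for general $G$. The *percentage* case is $G=C$.

Let the columns $h_j$, $j\in I$, of $H$ be the directions of the edges of $\mathcal M$ at $x^*$, and let $D=-H^T$. The tolerance of [7, Theorems 2 and 3] is
$$\delta^*=\max\{\delta:\ DC^T\lambda-\delta|D||G|^T\lambda\ge0,\ \ \lambda,\delta\ge0,\ \ e^T\lambda=1\}.\tag{1}$$

The *$N$-period problem* is
$$\max\ \hat C^1x^1+\dots+\hat C^Nx^N\quad\text{subject to}\quad x^1,\dots,x^N\in\mathcal M.\tag{2}$$
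Let $\delta_N$ be the largest $\delta\ge0$ such that $(x^*,\dots,x^*)$ is efficient in (2) for all $\hat C^1,\dots,\hat C^N\in\mathcal O_{\delta,G}(C)$. It exists by Lemma 1. In particular, $\delta_1$ is the maximal tolerance of the original problem.

Let $\beta(s,N)$ be the supremum of $\delta_N/\delta^*$ over all instances with $s$ objectives and $\delta^*>0$. Let $\alpha(s,N)$ be the same supremum over additive instances. Theorems 1–3 give the following values, with asymptotics as $s\to\infty$.

| periods | additive, $\alpha(s,N)$ | multiplicative, $\beta(s,N)$ |
|---|---|---|
| $N=1$ | $\infty$ | $\infty$ |
| $N=2$ | $\sim\sqrt{\pi s/2}$ | $\Theta(s)$ |
| fixed $N\ge3$ | $\sim\sqrt{\pi s/(2(N-1))}$ | $\Omega(\sqrt s)$ and $O(\sqrt s\ln s)$ |
| $N\ge s$ | $1$ | $1$ |

The upper bounds hold at every efficient vertex. The lower bounds use only nondegenerate vertices.

**Notation**

| | |
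|---|---|
| $A_{i\bullet}$ | row $i$ of a matrix $A$ |
| $e$, $e_J$ | the all-ones vector, the indicator vector of a set $J$ |
| $\operatorname{sgn}(w)$ | the vector of signs of the entries of $w$ |
| $\mathbb P$, $\mathbb E$ | probability, expectation |
| $c$, $K$ | positive absolute constants, which may differ between statements |

## 2 Maximal tolerance

The cone of feasible directions at $x^*$ is $\{Hy:y\ge0\}$. It is pointed, so $Hy\ne0$ for every nonzero $y\ge0$. We first express $\delta_N$ and $\delta^*$ in terms of this cone. The columnwise extreme perturbations in the first proof go back to Bitran [5].

**Lemma 1.** *We have*
$$\delta_N=\min\ \max_i\ \frac{-C_{i\bullet}H(y^1+\dots+y^N)}{|G|_{i\bullet}\,(|Hy^1|+\dots+|Hy^N|)},\tag{3}$$
*where the minimum is over $y^1,\dots,y^N\ge0$, not all zero.*

*Proof.* The minimum $\Delta$ exists by homogeneity and compactness, and $\Delta\ge0$ because $x^*$ is efficient.

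Let $0<\delta\le\Delta$. Any feasible point of (2) other than $(x^*,\dots,x^*)$ has the form $x^t=x^*+Hy^t$, with the $y^t$ not all zero. For the maximizing index $i$,
$$\sum_t\hat C^t_{i\bullet}Hy^t<C_{i\bullet}H\sum_ty^t+\delta|G|_{i\bullet}\sum_t|Hy^t|\le0.$$
So this point does not dominate $(x^*,\dots,x^*)$.

Let $\delta>\Delta$. Take a minimizer and $\delta'\in(\Delta,\delta)$, and put $\hat C^t=C+\delta'|G|\operatorname{diag}(\operatorname{sgn}(Hy^t))$. A small step in the direction $(Hy^1,\dots,Hy^N)$ is feasible and improves every objective. □

**Lemma 2.** *We have*
$$\delta^*=\min_{y\ge0,\ y\ne0}\ \max_i\ \frac{-C_{i\bullet}Hy}{|G|_{i\bullet}|H|y},\tag{4}$$
*and some minimizer $y^*$ has at most $s$ nonzero entries.*

*Proof.* Let $v(\delta)$ be the value of the matrix game with payoff $\lambda^T(-CH-\delta|G||H|)y$, where $\lambda$ maximizes. A number $\delta\ge0$ is feasible in (1) exactly when $v(\delta)\ge0$. Efficiency gives $v(0)\ge0$. All entries of $|G||H|$ are positive, so $v$ is continuous and strictly decreases to $-\infty$. Hence $v(\delta^*)=0$, which is (4) by the minimax theorem. The game has $s$ rows, so the column player has an optimal strategy that uses at most $s$ columns. □

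Let $W$ be the $n\times s$ matrix formed by the nonzero vectors $y_j^*h_j$, padded with zero columns if necessary. Denote its rows by $w_1^T,\dots,w_n^T$. For $z\in\mathbb C^s$ put
$$p_i(z)=\sum_l|G_{il}|\,|w_l^Tz|,\qquad \tau_i=\sum_l|G_{il}|\,\|w_l\|_1>0.$$
A *schedule* is a tuple of nonnegative vectors $\theta^1,\dots,\theta^N\in\mathbb R^s$ with sum $e$. It distributes the columns of $W$ over the periods.

**Lemma 3.** *If a schedule satisfies $\sum_tp_i(\theta^t)\ge\tau_i/\rho$ for all $i$, where $\rho>0$, then $\delta_N\le\rho\,\delta^*$.*

*Proof.* Use the directions $Hy^t=W\theta^t$ in (3). By Lemma 2, the $i$-th numerator is $-C_{i\bullet}Hy^*\le\delta^*\tau_i$. The denominator is $\sum_tp_i(\theta^t)$. □

**Theorem 1 (Maximal tolerance).** *We have $\delta_1\ge\delta_2\ge\dots\ge\delta^*$, and $\delta_N=\delta^*$ whenever $N\ge\min\{s,|I|\}$.*

*Proof.* Monotonicity follows by taking $y^N=0$ in (3). Given $y^1,\dots,y^N$ with sum $y\ne0$, Lemma 2 provides an index $i$ with
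$$-C_{i\bullet}Hy\ge\delta^*|G|_{i\bullet}|H|y\ge\delta^*|G|_{i\bullet}\sum_t|Hy^t|.$$
Thus $\delta_N\ge\delta^*$. If $N\ge\min\{s,|I|\}$, give each nonzero column of $W$ its own period and apply Lemma 3 with $\rho=1$. □

At a nondegenerate vertex $|I|=n$. So for $N\ge\min\{s,n\}$, the maximal additive tolerance of (2) is given by one linear program of polynomial size.

**Example 1.** In the examples of [7],
$$C=\begin{pmatrix}2.5&2\\3.5&0.65\end{pmatrix},\qquad \mathcal M=\{x\ge0:3x_1+4x_2\le42,\ 3x_1+x_2\le24,\ x_2\le9\},$$
and $x^*=(6,6)^T$. The additive values found there are $\delta^*\simeq0.7161$ and $\delta_1=7/8$. The percentage values are $\delta^*=1/3$ and $\delta_1=7/17$. By Theorem 1, both values of $\delta^*$ are maximal for two periods.

In the percentage case, take $\hat C^1=C\operatorname{diag}(1+\delta,1-\delta)$ and $\hat C^2=C\operatorname{diag}(1-\delta,1+\delta)$. Replacing $(x^*,x^*)$ by $x^1=(8,0)^T$, $x^2=(2,9)^T$ changes the totals by $(3\delta-1)(11,\ 8.95)^T$. For $1/3<\delta<7/17$ both totals improve, although $x^*$ is efficient in each period separately.

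## 3 Additive tolerance

We begin with a random schedule, valid for any $G$, and a construction of bad instances.

**Lemma 4.** *For each integer $k\ge1$ there are a random schedule with $2k$ periods and random variables $0\le X_i\le\sum_tp_i(\theta^t)$ such that*
$$\mathbb EX_i\ge\tau_i\big/\sqrt{2\lceil s/k\rceil},\qquad \mathbb EX_i^2\le2(\mathbb EX_i)^2.$$

*Proof.* Divide $\{1,\dots,s\}$ into $k$ blocks of size at most $\lceil s/k\rceil$, and reserve two periods for each block. Send index $j$ to one of the two periods of its block according to an independent uniform sign $\varepsilon_j$. Put
$$X_i=\sum_{J}\sum_l|G_{il}|\Big|\sum_{j\in J}\varepsilon_jW_{lj}\Big|,\qquad Y_i=\sum_J\sum_l|G_{il}|\Big(\sum_{j\in J}W_{lj}^2\Big)^{1/2},$$
where $J$ runs over the blocks. The triangle inequality gives $X_i\le\sum_tp_i(\theta^t)$.

Khintchine's inequality $\mathbb E|\sum_j\varepsilon_ja_j|\ge\|a\|_2/\sqrt2$ [12] gives $\mathbb EX_i\ge Y_i/\sqrt2$. Minkowski's inequality gives $\mathbb EX_i^2\le Y_i^2$. Finally, $Y_i\ge\tau_i/\sqrt{\lceil s/k\rceil}$ by the Cauchy–Schwarz inequality. □

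**Lemma 5.** *Let $V$ be a matrix with $s$ columns, each of $\ell_1$-norm one. Let $F$ be the maximum of $\sum_t\|Ve_{J_t}\|_1$ over partitions of $\{1,\dots,s\}$ into $N$ possibly empty sets $J_t$. Then $\alpha(s,N)\ge s/F$, where $s/0=\infty$.*

*Proof.* For $\varepsilon>0$ put
$$H=\begin{pmatrix}\varepsilon\,\mathrm{Id}&0\\V&\mathrm{Id}\end{pmatrix},\qquad\mathcal M=\{x:H^{-1}x\ge0\},\qquad x^*=0.$$
Write $y=(y',y'')$ with $y'\in\mathbb R^s$. For $R>0$ define $C$ by
$$-C_{i\bullet}Hy=e^Ty'+R\,(sy_i'-e^Ty'+e^Ty'').$$
For $y\ge0$, the maximum over $i$ equals $e^Ty'+R\,g(y)$, where $g\ge0$ vanishes only on multiples of $(e,0)$. This maximum is positive for $y\ne0$, so $x^*$ is efficient and $\delta^*>0$. Taking $y=(e,0)$ in (4) and (3) gives $\delta^*\le1$ and $\delta_N\le1/\varepsilon$.

Normalize the minimizers in (3) by $e^T\sum_ty^t=s$, and let $R\to\infty$. Both $\delta_N$ and the denominators stay bounded, so $\sum_ty^t\to(e,0)$. Therefore
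$$\liminf_{R\to\infty}\delta_N\ge\frac{s}{\varepsilon s+\max\sum_t\|V\theta^t\|_1},$$
with the maximum taken over schedules. The extreme schedules are the partitions, so by convexity this maximum is $F$. Now let $\varepsilon\to0$. □

**Theorem 2 (Additive tolerance).**

(i) $\alpha(s,1)=\infty$.

(ii) *For $2\le N\le s$,*
$$\frac{s}{\sqrt{(N-1)s+N}}\ \le\ \alpha(s,N)\ \le\ \sqrt{2\big\lceil s/\lfloor N/2\rfloor\big\rceil}.$$
*In particular, $\alpha(s,N)>1$ for every $N<s$.*

(iii) *For fixed $N\ge2$ and $s\to\infty$, we have $\alpha(s,N)\sim\sqrt{\pi s/(2(N-1))}$.*

*Proof.* (i) For $s=2$, apply Lemma 5 to $V=(1,\,-1)$. For larger $s$, repeat an objective.

(ii) In the additive case all the $p_i$ coincide, so the upper bound follows from Lemmas 3 and 4.

For the lower bound, let $\sigma$ be uniform on $\Sigma=\{\sigma\in\{\pm1\}^s:|e^T\sigma|\le1\}$. Let $V$ have the rows $\sigma^T/|\Sigma|$, $\sigma\in\Sigma$, so that $\|Ve_J\|_1=\mathbb E|e_J^T\sigma|$. Symmetry and $\mathbb E(e^T\sigma)^2\le1$ give $\mathbb E\sigma_j\sigma_{j'}\le-1/s$ for $j\ne j'$. Hence
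$$\mathbb E(e_J^T\sigma)^2\le|J|(s+1-|J|)/s.\tag{5}$$
Every partition has $\sum_t|J_t|^2\ge s^2/N$. By the Cauchy–Schwarz inequality,
$$\sum_t\big(\mathbb E(e_{J_t}^T\sigma)^2\big)^{1/2}\le\sqrt{N(s+1-s/N)}=\sqrt{(N-1)s+N}.\tag{6}$$
This bounds $F$, and Lemma 5 applies.

(iii) *Lower bound.* Keep the same $V$. By (5), a part with $\min\{|J|,s-|J|\}\le\sqrt s$ contributes $O(s^{1/4})$ to $F$. For the other parts, the central limit theorem for the hypergeometric distribution gives
$$\mathbb E|e_J^T\sigma|=\big(\sqrt{2/\pi}+o(1)\big)\big(\mathbb E(e_J^T\sigma)^2\big)^{1/2}$$
uniformly in $J$. (The first moments converge because the normalized second moments are bounded.) By (6), $F\le(1+o(1))\sqrt{2(N-1)s/\pi}$.

*Upper bound.* Send each index independently to a uniformly chosen period. Then
$$\mathbb E\sum_t|w^T\theta^t|=\varphi(w):=N\,\mathbb E\Big|\sum_jB_jw_j\Big|,$$
where the $B_j$ are independent Bernoulli variables with mean $1/N$. By Lemma 3, it suffices to prove
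$$\min_{\|w\|_1=1}\varphi(w)\ge(1-o(1))\sqrt{2(N-1)/(\pi s)}.\tag{7}$$

The function $\varphi$ is convex and invariant under permutations. Averaging the positive entries of $w$, and separately the other entries, therefore does not increase it. So the minimum has the form $N\,\mathbb E|aX/p-a'Y/q|$, where $a,a'\ge0$, $a+a'=1$, $p+q=s$, and $X,Y$ are independent binomial variables with $p$ and $q$ trials. A term with no trials is omitted.

We need only consider sequences of $s$ along which the minimum is $O(s^{-1/2})$. By Jensen's inequality it is at least $|a-a'|$, so $a,a'\to1/2$. The mean absolute deviation of $X$ about any point is at least $c_N\sqrt p$, with $c_N>0$ depending only on $N$. Conditioning on $Y$ thus gives $p=\Omega(s)$, and likewise $q=\Omega(s)$.

The variable $N(aX/p-a'Y/q)$ has variance
$$(N-1)(a^2/p+a'^2/q)\ge(N-1)/s.$$
Its standardization $Z_s$ converges in law to a standard normal variable $Z$. Since the second moments are bounded, there is a coupling with $\mathbb E|Z_s-Z|\to0$. Hence $\mathbb E|Z_s+m|\ge\mathbb E|Z+m|-o(1)\ge\sqrt{2/\pi}-o(1)$ uniformly in $m\in\mathbb R$. This proves (7). □

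## 4 Multiplicative tolerance

Now one schedule must serve $s$ different seminorms $p_i$. This is a version of the plank problem, which asks for a point where several linear functionals are simultaneously large. For $s$ unit functionals on a real normed space, the unit ball contains a point where all have modulus at least $1/s$ [1]. In a complex Hilbert space one gets $1/\sqrt s$ [2]. Two periods will correspond to the real case and three periods to the complex case.

These theorems do not suffice here, because $\tau_i$ can exceed the maximum of $p_i$ on the cube by a factor of order $\sqrt s$. For two periods we avoid this further loss by applying Bang's choice of signs [4] at a random starting point, supplied by the next lemma. Put $L_r=1+\ln(s/r)$.

**Lemma 6.** *There is a random vector $u\in[-1,1]^s$ with the following property. Let $E$ be a subspace of dimension $r\ge1$, and let a Borel set $B$ meet every translate of $E$ in $r$-dimensional volume at most $v$. Then $\mathbb P(u\in B)\le(9L_r)^rv$.*

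*Proof.* Let $u=\sum_{m\ge1}4^{-m}g^m$, where the $g^m$ are independent and $g^m$ is a standard Gaussian vector conditioned to lie in $[-2^m,2^m]^s$.

Take the least $m\ge1$ with $4^m\ge2L_r$, so that $4^m\le8L_r$. A standard normal variable exceeds $2^m$ in modulus with probability $q\le\exp(-4^m/2)\le r/(2s)$. The conditioning therefore increases the density of $g^m$ by a factor of at most $(1-q)^{-s}\le\exp(r)$.

Fix the other summands and integrate the Gaussian density first along $E$. This gives
$$\mathbb P(u\in B)\le\exp(r)\big(4^m/\sqrt{2\pi}\big)^rv\le(9L_r)^rv.\qquad\square$$

**Lemma 7.** *There is $\xi\in[-1,1]^s$ with $p_i(\xi)\ge c\,\tau_i/s$ for all $i$.*

*Proof.* Scale the rows of $G$ so that $\tau_i=1$. Let $m_i$ be the maximum of $p_i$ on $[-1,1]^s$. A supporting functional at a maximizer gives $v_i\in\mathbb R^s$ with $\|v_i\|_1=1$ and $p_i(\xi)\ge m_i|v_i^T\xi|$ for all real $\xi$. Put
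$$\mu_j=1+\sum_i|v_{ij}|,\qquad Q=\operatorname{diag}(\sqrt{\mu_j}),\qquad a_i=Q^{-1}v_i.$$
Then $\sum_j\mu_j=2s$, and the Cauchy–Schwarz inequality gives $\|a_i\|_2^2\ge1/(2s)$.

For $u\in\mathbb R^s$, let $x(u)$ be the vector of largest Euclidean norm among $u+\sum_i\varepsilon_ia_i$, $\varepsilon\in\{\pm1\}^s$, with ties broken by a fixed order. Put $\xi(u)=Q^{-1}x(u)$. If $u\in[-1,1]^s$, then $\|\xi(u)\|_\infty\le2$ by the choice of $\mu$.

Changing one sign cannot increase the norm, so $\varepsilon_ia_i^Tx(u)\ge\|a_i\|_2^2$. Consequently
$$p_i(\xi(u))\ge m_i/(2s).\tag{8}$$
The signs chosen at $u$ are at least as good there as those chosen at $u'$, and vice versa. Adding these two inequalities for the squared norms gives
$$(x(u)-x(u'))^T(u-u')\ge\|u-u'\|_2^2.\tag{9}$$

Inequality (8) settles the indices with $m_i\ge1/4$, whatever $u$ is. Fix $i$ with $m_i<1/4$, and let
$$B=\{u:p_i(\xi(u))\le\gamma/s\}.$$
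We show that $\mathbb P(u\in B)<1/s$ for the vector of Lemma 6 and a small absolute constant $\gamma>0$. By a union bound, $\xi(u)/2$ then has the required property for some $u$.

*Choice of a dimension.* The matrix $T=\sum_l|G_{il}|\operatorname{sgn}(w_l)w_l^T$ has trace one and satisfies $\|T\xi\|_\infty\le p_i(\xi)$. Order its eigenvalues so that $|\kappa_1|\ge\dots\ge|\kappa_s|$. Then $|\kappa_1|\le m_i<1/4$, so $\sum_{r\ge3}|\kappa_r|>1/2$. Put $\chi_r=r^{-2}+L_r/\sqrt{rs}$. Since
$$\sum_{r=3}^s\chi_r\le1+\int_0^1\frac{1-\ln t}{\sqrt t}\,dt=7,$$
there is $r\ge3$ with $|\kappa_r|\ge\chi_r/14$.

*Sections of $B$.* Let $T'=QTQ^{-1}$. Let $E$ be spanned by its first $r$ right singular vectors, and let $P$ be the orthogonal projection onto $E$. For $u\in B$,
$$\|T'x(u)\|_2\le\sqrt{2s}\,\|T\xi(u)\|_\infty\le\gamma\sqrt{2/s}.$$
By Weyl's inequality [13], the product of the $r$ largest singular values of $T'$ is at least $|\kappa_1\cdots\kappa_r|\ge|\kappa_r|^r$. The unit ball of $E$ has volume at most $(18/r)^{r/2}$. Hence $Px(u)$ lies in a fixed ellipsoid of volume at most
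$$v=\Big(\frac{6\gamma}{\sqrt{rs}\,|\kappa_r|}\Big)^r.$$
If $u-u'\in E$, then (9) gives $\|Px(u)-Px(u')\|_2\ge\|u-u'\|_2$. Every section of $B$ parallel to $E$ is thus a 1-Lipschitz image of a subset of the ellipsoid, and has volume at most $v$.

*The probability.* Put $\vartheta=L_r/(\sqrt{rs}\,\chi_r)$, and note that $\vartheta\le\min\{1,L_rr^{3/2}/\sqrt s\}$. Lemma 6 and $r\ge3$ give
$$\mathbb P(u\in B)\le(756\gamma\vartheta)^r\le(756\gamma)^r\,r^{9/2}\,\frac{(1+\ln s)^3}{s^{3/2}}.$$
For a sufficiently small absolute constant $\gamma$, this is less than $1/s$ for all $r\ge3$ and all $s$. □

The next proof uses the subharmonicity that underlies the complex plank theorem [2, 10]. In [10] a product of functionals is maximized. We instead sample from a density containing the product of the seminorms.

**Lemma 8.** *There is $z\in\mathbb C^s$ with $\|z\|_\infty\le1$ and $p_i(z)\ge c\,\tau_i/(\sqrt s\ln s)$ for all $i$.*

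*Proof.* Put
$$q=2+\ln s,\quad k=\log_2(4s),\quad S=4s+2sk,\quad \rho=\frac1{3\sqrt{Sq}},\quad \Psi(z)=S\|z\|_q^2.$$
Let $\nu$ be the probability measure on $\mathbb C^s$ with density proportional to $\exp(-\Psi)\prod_ip_i^k$. By homogeneity, $\Psi$ has a gamma distribution under $\nu$, with mean $s+sk/2=S/4$. Hence $\nu(\|z\|_\infty>1)\le\nu(\Psi>S)\le1/4$.

Fix $i$. Let $\nu_i$ be the probability measure obtained by omitting the factor $p_i^k$, and let $f$ be its density. For a nonzero $w\in\mathbb R^s$, put $\eta=\rho\operatorname{sgn}(w)$. Since $s^{1/q}<3$, we have $S(q-1)\|\eta\|_q^2\le1$.

Let $\zeta$ be uniform on the complex unit disc. For $q\ge2$, the inequality
$$\tfrac12\big(\|z+h\|_q^2+\|z-h\|_q^2\big)\le\|z\|_q^2+(q-1)\|h\|_q^2$$
holds by [3]. It gives $\mathbb E\Psi(z+\zeta\eta)\le\Psi(z)+1$. Each function $\zeta\mapsto\ln p_{i'}(z+\zeta\eta)$ is subharmonic or identically $-\infty$, being the logarithm of a sum of moduli of holomorphic functions. Hence $\ln f(z)\le1+\mathbb E\ln f(z+\zeta\eta)$, and Jensen's inequality yields
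$$f(z)\le3\,\mathbb Ef(z+\zeta\eta).$$

Integrate this over $B_w=\{z:|w^Tz|\le\rho\|w\|_1/4\}$. For fixed $z'$, the condition $z'-\zeta\eta\in B_w$ confines $\zeta$ to a disc of radius $1/4$. Therefore $\nu_i(B_w)\le3/16$.

Apply this to each nonzero $w_l$. By Markov's inequality, with $\nu_i$-probability at least $1/2$, the indices $l$ with $z\in B_{w_l}$ carry at most half of the sum defining $\tau_i$. In that case $p_i(z)\ge\rho\tau_i/8$. Restoring the omitted factor, we obtain
$$\nu\big(p_i\le\rho\tau_i/16\big)\le\frac{(\rho\tau_i/16)^k}{\int p_i^k\,d\nu_i}\le2^{1-k}=\frac1{2s}.$$
So with $\nu$-probability at least $1/4$, we have $\|z\|_\infty\le1$ and $p_i(z)>\rho\tau_i/16$ for all $i$. Finally, $\rho\ge c/(\sqrt s\ln s)$. □

**Theorem 3 (Multiplicative tolerance).**

(i) *We have $\frac2{21}(s-3)\le\beta(s,2)\le Ks$. The lower bound holds already for percentage tolerance.*

(ii) *We have $\beta(s,N)\le K\sqrt s\ln s$ for all $N\ge3$.*

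(iii) *For $3\le N\le s$, we have $c\sqrt{s/N}\le\beta(s,N)\le K\sqrt{s/N}\,(\ln s)^{3/2}$.*

*Proof.* (i) Take $\xi$ from Lemma 7 and the schedule $\theta^1=(e+\xi)/2$, $\theta^2=(e-\xi)/2$. Then $p_i(\theta^1)+p_i(\theta^2)\ge p_i(\xi)$, and Lemma 3 gives the upper bound.

For the lower bound we may assume $r:=s-3\ge1$. In the plane $e^\perp\subset\mathbb R^3$, choose unit vectors $a_1,\dots,a_r$ at successive angles $\pi/r$. The variables are $x=(v,u,u')\in\mathbb R^3\times\mathbb R^r\times\mathbb R^r$, and the constraints are
$$v\ge0,\qquad u_i\le a_i^Tv\le u_i'\quad(i=1,\dots,r).$$
The vertex $x^*=0$ is nondegenerate. For small $\varepsilon>0$, let the objectives be
$$u_i-u_i'-\varepsilon e^Tv\quad(i=1,\dots,r),\qquad v_1-v_2,\quad v_2-v_3,\quad v_3-v_1.$$
We prove two strict inequalities and then remove the zero entries of $C$.

Let $y$ be the indicator of the three edges on which $v$ is a coordinate vector and $u_i=u_i'=a_i^Tv$. The entries of $-CHy$ are $3\varepsilon$ or $0$. The corresponding entries of $|C||H|y$ are $2\|a_i\|_1+3\varepsilon$ or $2$. Thus
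$$-CHy<\tfrac32\varepsilon\,|C||H|y.\tag{10}$$

Put $\delta=\varepsilon r/7<1$. We claim that, for all $x^1,x^2\in\mathcal M$ not both zero,
$$C(x^1+x^2)+\delta|C|(|x^1|+|x^2|)\quad\text{has a negative entry.}\tag{11}$$
Suppose not. On $\mathcal M$ we have $u_i-u_i'+\delta(|u_i|+|u_i'|)\le2\delta|a_i^Tv|$, with equality only if $u_i=u_i'=a_i^Tv$. With $\bar v=v^1+v^2$, the first $r$ rows therefore give
$$(1-\delta)\varepsilon\,e^T\bar v\le2\delta\big(|a_i^Tv^1|+|a_i^Tv^2|\big).\tag{12}$$
If $\bar v=0$, the equality case forces $x^1=x^2=0$. So we may scale to $e^T\bar v=1$.

The last three rows give $\bar v_{j+1}-\bar v_j\le\delta$ cyclically, whence $\|\bar v-e/3\|_2\le4\delta$. By the choice of the angles, some $i$ has $|a_i^Tv^1|\le\pi/(2r)$. For this $i$ we also have $|a_i^Tv^2|\le\pi/(2r)+4\delta$. Now (12) implies $(1-\delta)\varepsilon\le2\pi\varepsilon/7+8\delta^2$, which is false for small $\varepsilon$. This proves (11).

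Both (10) and (11) survive a small change of $C$, the latter by compactness. So we may assume that $G=C$ has no zero entries. By (11) and Lemmas 1 and 2, the vertex $x^*$ is efficient, $\delta^*>0$ and $\delta_2>\varepsilon r/7$. By (10), $\delta^*<3\varepsilon/2$. Hence $\delta_2/\delta^*>2r/21$.

(ii) Take $z$ from Lemma 8, and let $\omega$ be a primitive cube root of unity. The vectors $\theta^t=(e+\operatorname{Re}(\omega^tz))/3$, $t=1,2,3$, form a schedule with $\sum_t\omega^{-t}\theta^t=z/2$. Thus $\sum_tp_i(\theta^t)\ge p_i(z)/2$. Apply Lemma 3 and use $\delta_N\le\delta_3$.

(iii) The lower bound follows from $\beta\ge\alpha$ and Theorem 2. Put $R=\lceil64\ln s\rceil+1$. If $N<2R$, the upper bound follows from (ii).

Otherwise let $k=\lfloor N/(2R)\rfloor$. Take $R$ independent schedules from Lemma 4, divide each by $R$, and concatenate them. By the Paley–Zygmund inequality, each trial has $X_i\ge\mathbb EX_i/2$ with probability at least $1/8$. By Chernoff's bound, fewer than $R/16$ trials do so with probability at most $\exp(-R/64)<1/s$. Hence some outcome has at least $R/16$ successful trials for every $i$. Lemma 3 then applies with $\rho=32\sqrt{2\lceil s/k\rceil}\le K\sqrt{s\ln s/N}$. □

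**Remark 1.** We do not know whether the logarithmic factors in Theorem 3(ii) and (iii) are needed. They do not affect the main contrast. For large $s$, a third period reduces the worst additive loss only by a factor tending to $\sqrt2$, while it reduces the worst multiplicative loss from order $s$ to $s^{1/2+o(1)}$.

## References

[1] K. Ball. The plank problem for symmetric bodies. *Invent. Math.*, 104:535–543, 1991.

[2] K. Ball. The complex plank problem. *Bull. London Math. Soc.*, 33:433–442, 2001.

[3] K. Ball, E. A. Carlen, and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 115:463–482, 1994.

[4] T. Bang. A solution of the "plank problem". *Proc. Amer. Math. Soc.*, 2:990–993, 1951.

[5] G. R. Bitran. Linear multiple objective problems with interval coefficients. *Manage. Sci.*, 26:694–706, 1980.

[6] G. Debreu and H. Scarf. A limit theorem on the core of an economy. *Int. Econ. Rev.*, 4:235–246, 1963.

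[7] M. Hladík. Additive and multiplicative tolerance in multiobjective linear programming. *Oper. Res. Lett.*, 36(3):393–396, 2008.

[8] M. Hladík. Computing the tolerances in multiobjective linear programming. *Optim. Methods Softw.*, 23(5):731–739, 2008.

[9] M. Hladík and S. Sitarz. Maximal and supremal tolerances in multiobjective linear programming. *Eur. J. Oper. Res.*, 228(1):93–101, 2013.

[10] O. Ortega-Moreno. The complex plank problem, revisited. arXiv:2111.03961, 2021.

[11] J. S. Shamma. Robust stability with time-varying structured uncertainty. *IEEE Trans. Autom. Control*, 39:714–724, 1994.

[12] S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 58:197–208, 1976.

[13] H. Weyl. Inequalities between the two kinds of eigenvalues of a linear transformation. *Proc. Natl. Acad. Sci. USA*, 35:408–411, 1949.
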